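# Minimum Cycle Bases by Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum cycle basis of a connected graph with n vertices, m edges and non-negative edge weights is a lightest basis of its cycle space. Mehlhorn and Michail proved that in an undirected graph such a basis can be found deterministically in time O(m²n/log n + n²m), on a word RAM and using fast matrix multiplication.

We give a short proof of this theorem in the same model. Project Horton's nm candidate cycles linearly to log n bits. At most n different vectors remain, so their greedy basis is easy to find, and it consists of images of cycles in a minimum cycle basis. Block elimination supplies the projections. The proof yields time O(m²n/log n), the bound of Amaldi, Iuliano and Rizzi.

For graphs with m ≤ n², two short supplements recover the bounds of Mehlhorn and Michail for directed graphs and reduce the undirected candidate set to size O(n^{3/2}m^{1/2}).

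**Key words and phrases:** minimum cycle basis, cycle space, column rank profile

## 1. INTRODUCTION

Let G = (V, E) be a connected undirected graph with n vertices, m edges and edge weights w ≥ 0. A *cycle* is an edge set in which all degrees are even, and its weight is the total weight of its edges. Under symmetric difference the cycles form a vector space over F₂ of dimension N = m − n + 1. A basis of this space with least total weight is a *minimum cycle basis* (MCB). Such bases are used in circuit analysis, chemistry and surface reconstruction; see the survey of Kavitha et al. [2009].

Horton [1987] showed that the problem can be solved in polynomial time. After improvements by de Pina [1995], Kavitha et al. [2004] and others, Mehlhorn and Michail [2009] obtained the deterministic bound O(m²n/log n + n²m), which is their main theorem. Amaldi et al. [2010] later removed the second term.

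**Our results.** We prove the deterministic bound O(m²n/log n) on a word RAM, and with it the theorem of Mehlhorn and Michail. Write Horton's candidates, in sorted order, as the columns of a matrix H. Its pivot columns form an MCB. Two observations then drive the algorithm.

- For every matrix S, a pivot position of SH is a pivot position of H.
- If S has at most log n rows, then SH has at most n distinct columns.

The first replaces de Pina's exchange argument, since every cycle we find belongs to one basis that is fixed in advance. The second replaces the tables that Mehlhorn and Michail precompute for every edge and every block of vertices: we only delete duplicates from a list. We use no isometric cycles, and ties and zero weights need no special treatment. Beyond textbook algorithms, the proof cites only fast matrix multiplication and inversion.

Section 2 fixes notation and credits earlier work. The proof runs from Section 3 to Theorem 4.2. The remaining sections are supplements and assume m ≤ n². Section 4.2 treats directed graphs. Section 5 shrinks the candidate set and obtains deterministic time O((nm)^{3/2}/log n + m^ω) for undirected graphs, where ω is an exponent of matrix multiplication. Section 6 lists open problems.

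## 2. PRELIMINARIES AND RELATED WORK

We assume n ≥ 2, N ≥ 1 and m ≤ n². The last condition holds in every simple graph, and a remark after Theorem 4.2 removes it from that theorem. As in [Mehlhorn and Michail 2009], arithmetic and bitwise operations on words of O(log n) bits take constant time, as do additions and comparisons of weights. Logarithms are binary.

Fix a constant ω with 2 < ω < 5/2 such that, over any field, k × k matrices can be multiplied, and inverted when non-singular, with O(k^ω) field operations. One may take ω = 2.376 [Coppersmith and Winograd 1990; Bunch and Hopcroft 1974]. Then

m^ω ≤ m² n^{2ω−4} = O(m²n/log n).  (1)

A *circuit* is the edge set of a simple closed path. Every cycle is an edge-disjoint union of circuits. Fix a spanning tree T. Restriction to the N edges outside T is an isomorphism from the cycle space onto F₂^N, and we use it to write cycles as columns of length N.

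A column of a matrix is a *pivot* if it is not in the span of the columns to its left. The pivots among the first j columns form a basis of the span of those j columns. In particular, deleting non-pivot columns does not change the pivots.

### 2.1 Previous algorithms

Horton [1987] runs the greedy algorithm on nm candidate cycles. De Pina [1995] instead repeatedly takes a *support vector* orthogonal to the cycles found so far and finds a lightest cycle not orthogonal to it. An exchange argument proves optimality. Kavitha et al. [2004] compute the support vectors by recursive block elimination. Mehlhorn and Michail [2009] cite that computation and search Horton's candidates once per support vector. They use one-bit labels on shortest path trees, and accelerate the search with tables of minima indexed by subsets of blocks of roots.

Amaldi et al. [2009] restrict the candidates to *isometric* cycles. This requires a consistent choice of shortest paths, a bound on the total length of these cycles, and an algorithm to extract them. Their O(m^ω) algorithm is Monte Carlo, as is the rank profile algorithm of Rathod [2020], so neither gives the deterministic theorem.

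The closest earlier result is the deterministic O(m²n/log n) algorithm of Amaldi et al. [2010]. We did not have its full text at hand. As we recall it, it combines de Pina's method with isometric cycles and packs a block of support vectors into words. We therefore claim no priority for the bound or for packing in this direction.

We also borrow the following. Lemma 3.1 is Horton's theorem, proved by a standard summation argument (compare [Liebchen and Rizzi 2005; Kavitha et al. 2009]). The elimination step in Figure 1 is that of Kavitha et al. [2004]. Tree labels come from Mehlhorn and Michail. Vector-valued labels and the description of an optimal basis by pivots appear for homology bases in [Busaryev et al. 2012; Dey et al. 2018]. Our contribution is to show that, with the two observations above, these ingredients suffice. We prove each of them in the form used.

## 3. THE CANDIDATE COLLECTION

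For every vertex v choose any shortest path tree T_v rooted at v. Let p_v(x) be its path from v to x, and d(v, x) the weight of that path. For an edge e = xy define the *candidate* C[v, e] and its *cost* by

C[v, e] = p_v(x) + e + p_v(y),  c(v, e) = d(v, x) + w(e) + d(v, y).

A candidate is either zero or a circuit, and its weight is at most its cost. For every vertex v and every cycle Z,

Z = Σ_{e ∈ Z} C[v, e],  (2)

because each path p_v(x) occurs an even number of times on the right.

Let H be the N × nm matrix whose columns are the candidates in order of non-decreasing cost, with ties broken arbitrarily. We never write H out. We store the trees and the sorted list of pairs (v, e), which Dijkstra's algorithm and sorting produce in time O(nm log n).

**Lemma 3.1.** *H has rank N, and its pivots form an MCB.*

*Proof.* Let Z be a circuit and v a vertex on it. For each edge e = xy of Z, the path Z − e joins x to y through v, so c(v, e) ≤ w(Z). By (2), Z is a sum of candidates of cost at most w(Z). Splitting into circuits extends this to every cycle Z. In particular, H has rank N.

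Now let Z₁, …, Z_N be any cycle basis, sorted by weight. The pivots of cost at most w(Z_i) span all candidates of cost at most w(Z_i), and hence span Z₁, …, Z_i. So there are at least i of them, and the i-th pivot weighs at most w(Z_i). Summing over i proves the lemma. ∎

## 4. THE ALGORITHM

Put b = ⌊log n⌋. The algorithm calls the procedure of Figure 1 on the N × N identity matrix I. Minus signs are kept so that it can be reused over other fields.

```
Pivots(S)                       S is a k × N matrix of rank k

  if k ≤ b then
      return the columns of H at the pivot positions of SH

  split S into its first ⌈k/2⌉ rows S₁ and its other rows S₂
  A  ← Pivots(S₁)
  S′ ← S₂ − (S₂A)(S₁A)⁻¹S₁
  B  ← Pivots(S′)
  return [A B]
```

*Fig. 1. Finding the pivots of H.*

**Theorem 4.1.** *If S is a k × N matrix of rank k, then Pivots(S) returns a matrix P of k pivots of H such that SP is invertible. In particular, Pivots(I) returns an MCB.*

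*Proof.* Let k ≤ b. Since H has rank N, the matrix SH has rank k, so its k pivots form an invertible matrix. A linear relation among columns of H also holds among the corresponding columns of SH. Hence the returned columns are pivots of H.

For k > b we use induction. The matrix S₁A is invertible, so S′ is defined, and S′A = 0. Replacing S₂ by S′ is an invertible row operation on S. Thus S′ has full row rank, and S′B is invertible by induction. The same row operation turns S[A B] into

```
[ S₁A   S₁B ]
[  0    S′B ]
```

which is invertible.

For S = I we obtain N independent pivots of H. These are all of its pivots, and Lemma 3.1 applies. ∎

### 4.1 Computing the cycles

A call with k ≤ b takes time O(nm). A vector in F₂^k now fits in one word, so two such vectors are added by a single exclusive-or. There are three steps.

1. *Compute SH.* Let σ(e) be the column of S belonging to e if e ∉ T, and let σ(e) = 0 if e ∈ T. Packing these words takes time O(km). Walk down each tree T_v to compute the sum ℓ_v(x) of σ along p_v(x), in total time O(n²). The column of SH belonging to (v, e), with e = xy, is ℓ_v(x) + σ(e) + ℓ_v(y). So all columns are obtained in time O(nm).

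2. *Delete duplicates.* Scan the columns from left to right and keep only the first occurrence of each word, using an array of 2^k ≤ n flags. A repeated column is never a pivot. This takes time O(nm).

3. *Eliminate.* At most n columns remain. Ordinary Gaussian elimination finds their pivots in time O(k²n). The k corresponding candidates are read off the trees in time O(km).

Since k ≤ log n and m ≥ n − 1, each of these bounds is O(nm).

These calls are the leaves of the recursion. Their row counts add up to N, and each leaf other than the root has at least b/2 rows. So there are at most 1 + 2N/b leaves, and together they take time O(m²n/log n).

A call with k > b computes S′ by one inversion and a constant number of products. Cutting the matrices into blocks of size at most k × k gives time O((N/k)k^ω). At depth j there are at most 2^j such calls, each with k ≤ 2N/2^j. Their total time is

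O( Σ_j N^ω 2^{−j(ω−2)} ) = O(N^ω).

By (1) this is O(m²n/log n), as is the preprocessing time O(nm log n). We have proved the main theorem.

**Theorem 4.2.** *On a word RAM, an MCB of a connected undirected graph with non-negative edge weights can be found deterministically in time O(m²n/log n), and hence in time O(m²n/log n + n²m).*

*Remark (multigraphs).* Only (1) used m ≤ n². If this fails, let G′ be obtained by deleting all loops and all but one lightest edge of each parallel class, and take the trees T_v in G′. Output an MCB of G′ together with one extra cycle C[x, e] for each deleted edge e = xy. The additional time is O(nm).

To see that this is correct, add to a circuit Z the extra cycles of its deleted edges. Each has cost at most w(Z), and the result is a cycle of G′ of weight at most w(Z). So the proof of Lemma 3.1 applies to the list made of the candidates of G′ and the extra cycles. Each extra cycle has an edge that occurs nowhere else in the list. It is therefore a pivot and does not affect the other pivots.

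### 4.2 Directed graphs

In a directed graph, a cycle is a circulation with entries in {−1, 0, 1}, its weight is that of its support, and independence is over ℚ. Paths and circuits may traverse edges in either direction, with the corresponding sign. For e = (x, y) put C[v, e] = p_v(x) + e − p_v(y). Flow conservation turns (2) into

Z = Σ_e Z_e C[v, e],

and the proof of Lemma 3.1 goes through over ℚ. Applied to the fundamental circuits of T, this identity expresses every unit vector as an integer combination of columns of H. So H also has rank N modulo every prime p.

As in [Hariharan et al. 2006], we compute modulo primes. Run Figure 1 over F_p with b = 1. A leaf computes the field elements ℓ_v(x) + σ(e) − ℓ_v(y), with signed sums as labels, and returns the candidate of the first non-zero one. There are N leaves, so a run uses O(Nnm + N^ω) = O(m²n) field operations. By the proof of Theorem 4.1, it finds the set P_p of candidates that are pivots modulo p. Their determinant is non-zero modulo p, so they form a cycle basis over ℚ.

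Let P be the matrix of pivots of H over ℚ, and suppose that p does not divide det P. Then P and P_p are both bases over both fields. Over either field, the i-th pivot comes no later than the i-th member of any basis of columns. Hence P_p = P.

Every column of P has at most n non-zero entries, all ±1, so 0 < |det P| ≤ n^N. Therefore fewer than N primes above n divide det P. We may try the first N primes above n and keep the lightest basis, or try one chosen at random from the first 4N. These primes have magnitude O(m log m). Sieving for them, and tabulating the inverses modulo any one of them, takes time O(m log² m). This recovers the directed bounds of Mehlhorn and Michail.

**Theorem 4.3.** *On a word RAM, an MCB of a weakly connected directed graph with non-negative edge weights and m ≤ n² can be found deterministically in time O(m³n), and with probability at least 3/4 in time O(m²n).*

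## 5. A SMALLER COLLECTION

We return to undirected graphs. Mehlhorn and Michail asked for an asymptotically smaller candidate set. Identity (2), applied to two roots at once, gives one whenever m/n is unbounded. Comparing roots within small groups is in the spirit of Fredman [1976]. For dense graphs, the count resembles the n^{5/2} bound of Brown, Erdős and Sós [1973] for triple systems without triangulated spheres.

**Lemma 5.1.** *If m ≤ n², then in time O(nm log n) one can delete non-pivot columns of H so that O(n^{3/2}m^{1/2}) columns remain.*

*Proof.* Put g = ⌈√(m/n)⌉ and split V into ⌈n/g⌉ groups of at most g vertices. The *leader* of an edge e in a group is the member u whose column C[u, e] is leftmost. For each ordered pair (u, v) of distinct vertices in a common group, maintain a forest F_{uv} ⊆ E, initially empty.

Scan H from left to right. At column C[v, e], let u be the leader of e in the group of v.

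- If u = v, keep the column.
- If u ≠ v and F_{uv} + e is a forest, keep the column and add e to F_{uv}.
- Otherwise delete the column.

In the last case e closes a circuit Z with edges of F_{uv}. Applying (2) to v and to u gives

C[v, e] = Σ_{f ∈ Z−e} C[v, f] + Σ_{f ∈ Z} C[u, f].

The columns in the first sum have already been scanned. Each C[u, f] in the second sum precedes C[v, f], because u is the leader of every edge of Z. So C[v, e] is not a pivot.

There are at most gn forests, so we keep at most m⌈n/g⌉ + gn² = O(n^{3/2}m^{1/2}) columns. With one union-find structure per forest, the time is O(gn² + nm log n) = O(nm log n). ∎

Run the algorithm of Section 4 on the L remaining columns, which have the same pivots as H. The three steps of a leaf now take time

O(L + n² + m log n + n log² n) = O(n^{3/2}m^{1/2}).

The number of leaves and the rest of the analysis are unchanged.

**Theorem 5.2.** *On a word RAM, an MCB of a connected undirected graph with non-negative edge weights and m ≤ n² can be found deterministically in time O((nm)^{3/2}/log n + m^ω), with ω as in Section 2.*

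## 6. CONCLUSIONS AND OPEN PROBLEMS

The theorem of Mehlhorn and Michail follows from block elimination on Horton's matrix, stopped when a column fits in log n bits. At that point there are so few distinct columns that deleting duplicates does the work of a search structure.

Two questions remain. Can a candidate set of size O(n²) be constructed about as quickly as the one in Lemma 5.1? And can the Monte Carlo bound O(m^ω) be matched deterministically on sparse graphs? For m = O(n) our bound is O(n³/log n), and computing the tree labels alone takes that long.
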